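# Asymptotically Optimal OSPF Weights for Diffuse Traffic on Sparse Random Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Open Shortest Path First (OSPF), one weight per arc determines the routes of all demands. Fortz and Thorup showed that this restriction can be very costly in the worst case, yet in most of their experiments it cost only a few percent. We prove that on large sparse random networks the loss tends to zero. Throughout, links are two-way, capacities differ by at most a constant factor, degrees are at most polylogarithmic, and no demand exceeds a constant times the average.

On random regular graphs of fixed degree at least three, and on purely random and Waxman graphs of degree at least a large multiple of $\ln n$, small integer weights bring the Fortz–Thorup cost within a factor $1+\varepsilon$ of that of an optimal multi-commodity flow. On every locally sparse, nearly regular expander of minimum degree at least three, one weight setting gives unique shortest paths to all but an $\varepsilon$ fraction of the traffic, and this traffic has max-utilization at most $1+\varepsilon$ times the optimum. Both results allow capacities and demands to be chosen after the graph. Finally, on purely random and Waxman graphs of degree at least $(\ln n)^{13}$, with capacities and demands fixed in advance, explicit weights route all the traffic with asymptotically optimal max-utilization.

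**Keywords:** traffic engineering, shortest path routing, random graphs, entropy

## 1. Introduction

A provider whose backbone is filling up can retune its link weights, or it can deploy a protocol such as MPLS that permits arbitrary routes. The choice depends on how much capacity is lost by deriving every route from a single metric.

Fortz and Thorup [11] gave two contrasting answers. They constructed networks where the loss is unbounded. They also found that local search comes close to the general optimum on a proposed AT&T backbone and on most of their synthetic networks, and they conjectured that weight setting typically recovers much of the gain of general routing. We give a mathematical explanation of this behavior for random networks.

### 1.1. The general routing problem

The network $G=(N,A)$ is a simple graph with $n$ nodes and maximum degree $\Delta$. Each link consists of two opposite arcs with the same capacity $c_a$, and $m=|A|$. A demand matrix $D$ has total volume $T$. A *routing* distributes each $D(s,t)$ over simple paths from $s$ to $t$, giving arc loads $y_a$.

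The *max-utilization* is $\max_a y_a/c_a$, and its minimum over all routings is $U_{\rm OPT}$. The *cost* is $\sum_a\Phi_a(y_a)$, with minimum $\Phi_{\rm OPT}$. As in [11], $\Phi_a(0)=0$, and $\Phi_a$ has slopes $1,3,10,70,500,5000$, changing at utilizations $1/3,2/3,9/10,1,11/10$.

### 1.2. The OSPF weight setting problem

Here we only choose positive integer arc weights. Traffic follows shortest paths, and a node with several next hops to a destination gives them equal shares. We write $\operatorname{dist}_w$ for distance under weights $w$, and $w(P)$ for the weight of a walk $P$.

### 1.3. Our results

Put $L=\ln n$ and $\lambda=\ln\ln n$. Fix a constant $\kappa\ge1$, on which hidden constants may depend. **All capacities lie in $[1,\kappa]$, and all demand matrices are *diffuse*, meaning that $D(s,t)\le\kappa T/n^2$.** The synthetic demands of [11] are diffuse with high probability.

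We call $G$ *random-like* if it satisfies three conditions.

- **(R1)** Every degree is at least $\max\{3,\Delta/\kappa\}$, and $\Delta\le L^\kappa$.
- **(R2)** Every set of $k\le n/2$ nodes has at least $\Delta k/\kappa$ links leaving it.
- **(R3)** Every set of $k\le n/L^\kappa$ nodes spans at most $(1+\sigma(k))k$ links, where $\sigma(k)=\kappa\lambda/\ln(n/k)$.

In a *Waxman-type graph of degree $d$*, each pair $uv$ is linked independently with a probability $r_{uv}\in[d/(\kappa n),d/n]$. This includes the two-way versions of the purely random and Waxman models of [11]. Such graphs are random-like with high probability, for a larger $\kappa$, when $d$ lies between a large multiple of $L$ and $L^\kappa$. So are random regular graphs of fixed degree at least three (Appendix A).

Our first result concerns the objective of [11].

**Theorem 1.** *Fix $\varepsilon>0$ and let $n$ be large enough. Let $G$ be random-like, and either regular or of large enough degree in terms of $\varepsilon$ and $\kappa$. For every diffuse demand matrix, some integer weights between $1$ and $O_\varepsilon(\log\Delta)$ give an OSPF routing of cost at most $(1+\varepsilon)\Phi_{\rm OPT}$.*

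A sum of costs tolerates a few overloaded links, and these might lie on most routes. The next result controls every link.

**Theorem 2.** *Fix $\varepsilon>0$, and let $G$ be random-like with $n$ large enough. For every diffuse demand matrix, there are integer weights and a set of pairs of total demand at least $(1-\varepsilon)T$ with the following property. Each of these pairs has a unique shortest path, and sending their demands along these paths gives max-utilization at most $(1+\varepsilon)U_{\rm OPT}$.*

For somewhat larger degrees, no traffic needs to be excluded.

**Theorem 3.** *Let $G$ be a Waxman-type graph of degree $d$, where $L^{13}\le d\le L^\kappa$. Fix the capacities $c_{uv}$ of all potential links, and a diffuse demand matrix, before drawing $G$. Put $C_u=\sum_v r_{uv}c_{uv}$ and*
$$w_{uv}=\ln\frac{\sqrt{C_uC_v}}{c_{uv}}+\xi_{uv},\tag{1}$$
*where the $\xi_{uv}$ are the independent perturbations of size $O(1/\lambda)$ defined in Section 6. With high probability, shortest paths are unique, and routing all demands along them gives max-utilization $(1+o(1))U_{\rm OPT}$.*

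Since the paths are unique, the weights (1) can be scaled and rounded to integers.

### 1.4. Technical contributions

Duality always supplies weights under which an optimal flow uses only shortest paths. The difficulty is that the flow may need particular splitting ratios among tied paths.

We address this in three ways. A relative entropy argument shows that, for suitable weights, all shortest path routings have almost the same loads. A rank argument shows that a small number of congestion prices cannot create ties for a substantial part of the traffic. A high moment calculation controls the load of every link under (1).

### 1.5. Related work

Worst-case results are strongly negative. Bley [6] found a gap of $\Omega(n^2)$ for unique shortest paths, and Chiesa et al. [9] showed that constant-factor approximation is NP-hard with even splitting. Optimality can be recovered by changing the protocol to allow uneven splitting [14, 15]. Xu et al. [15] derive their splitting rule from entropy maximization. We use entropy only to select weights, and leave the protocol unchanged.

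Weight optimization on random graphs has been studied numerically [10, 11]. Rigorous results for complete graphs describe optimal flows with random capacities [2] and shortest path loads with random lengths [1]. We know of no earlier proof that a single metric is asymptotically optimal on sparse networks with unequal capacities.

The preparatory Sections 2 and 3 follow established ideas. Our lower bound is a weighted Moore bound. Entropy enters such bounds in [3], and they are applied to throughput in [13]. That a random walk spreads over an expander once its entropy reaches $\ln n$ is the theme of [4, 5, 8].

### 1.6. Contents

Section 2 constructs the weights, and Section 3 estimates distances. Theorems 1, 2 and 3 are proved in Sections 4, 5 and 6. Section 7 compares our weights with the inverse capacity rule, and Section 8 states what remains open. In Sections 2–5, $G$ is random-like and $n$ is large.

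## 2. Weight setting by entropy maximization

A *turn* at a node $v$ is an ordered pair $(e,f)$ of distinct links at $v$. A *turn flow* consists of numbers $q_v(e,f)=q_v(f,e)\ge0$ such that $\sum_fq_v(e,f)$ has the same value $x_e$ at both ends of $e$. Its *entropy* is the concave function
$$\sum_v\sum_{e\ne f}q_v(e,f)\ln\frac{x_e}{q_v(e,f)}.$$
Fix a turn flow of maximum entropy subject to $x\le c$. Call its entropy $H$, and put $T^*=H/L$. We regard link quantities as vectors on arcs, so inner products count each link twice.

**Lemma 4.** *We have $q_v(e,f)=\alpha_{v,e}\alpha_{v,f}$ for positive numbers $\alpha_{v,e}$. For $e=uv$, put $w_e=\ln\bigl(x_e/(\alpha_{u,e}\alpha_{v,e})\bigr)$. Then:*

*(a) $w\ge0$, $w_e=0$ whenever $x_e<c_e$, and $H=\langle w,x\rangle=\langle w,c\rangle$. Any turn flow with link values $x'$ has entropy at most $\langle w,x'\rangle$.*

*(b) Every $x_e\ge1$, and a link with maximum $x_e$ has $w_e\le\ln(\Delta-1)$.*

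*(c) Every $\alpha_{v,e}=\Theta(\Delta^{-1/2})$.*

**Proof:** The *uniform* turn flow $q_v=1/(\deg v-1)$ is feasible and has positive entropy. If our maximizer had $x_e>0$ and $q_v(e,f)=0$, mixing in a fraction $\delta$ of the uniform flow would gain $\Omega(\delta\ln(1/\delta))$ and lose $O(\delta)$. By connectivity, all $q_v(e,f)$ are positive.

The Lagrange conditions now give the product form and identify $2w_e$ as the multiplier of $x_e\le c_e$. For any turn flow $q'$, substitution gives $\sum q'_v(e,f)\ln(x_e/q_v(e,f))=\langle w,x'\rangle$. Gibbs' inequality completes (a).

Let $S_v=\sum_e\alpha_{v,e}$, so that $x_e=\alpha_{v,e}(S_v-\alpha_{v,e})$. Degrees are at least three and
$$x_e-x_f=(\alpha_{v,e}-\alpha_{v,f})(S_v-\alpha_{v,e}-\alpha_{v,f}),$$
so $x$ and $\alpha$ order the links at $v$ in the same way. Also, $\exp(2w_e)$ is the product of $(S_v-\alpha_{v,e})/\alpha_{v,e}$ over the two ends of $e$. For a link with maximum $x_e$, both factors are at most $\Delta-1$. For a link with minimum $x_e$, both are at least two, so $w_e>0$ and $x_e=c_e\ge1$. This proves (b).

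Let $S=\max_vS_v$. Suppose that every node with $S_v=S$ has a link with $\alpha_{v,e}>S/2$. Choose such a pair $v$, $e=uv$ with $x_e$ largest, and put $a=\alpha_{v,e}>\sqrt{x_e}$. Since $w_e\ge0$, we have $a':=x_e/\alpha_{u,e}\ge a$. Hence
$$S_u=a'+x_e/a'\ge a+x_e/a=S.$$
Thus $S_u=S$ and $\alpha_{u,e}<S/2$. The link $f$ with $\alpha_{u,f}>S/2$ then has $x_f>x_e$, a contradiction.

Some node with $S_v=S$ therefore has all $\alpha_{v,e}\le S/2$. Summing $x_e$ over its links gives $S^2/2\le\kappa\Delta$. Consequently $\alpha_{v,e}\ge x_e/S=\Omega(\Delta^{-1/2})$ everywhere. The upper bound in (c) follows from $\alpha_{v,e}=x_e/(S_v-\alpha_{v,e})$ and (R1). □

A walk is *non-backtracking* if it never follows an arc by its reverse. Define a Markov chain on arcs by $p(a,b)=q_v(a,b)/x_a$, where $a$ enters $v$ and $b$ leaves $v$ on a different link. The vector $x$ is stationary for this chain.

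By Lemma 4, every transition has probability $\Theta(1/\Delta)$. Each transition has $\Omega(\Delta)$ alternatives, so also $p(a,b)\le\Delta^{-\gamma}\le e^{-\gamma}$ for a constant $\gamma>0$. Moreover,
$$w_a=O(\ln\Delta),\qquad H=\Theta(m\ln\Delta),\qquad T^*=O(m\lambda/L).$$
Let $p(P)$ be the product of the transition probabilities along a non-backtracking walk $P$. Comparing it with the definition of $w$ leaves only factors at the two ends. Thus
$$p(P)=\Theta(\Delta)\,e^{-w(P)},\qquad |P|=O\bigl(1+w(P)/\ln\Delta\bigr).\tag{2}$$

**Lemma 5.** *We have $\sum_{s,t}D(s,t)(L-\operatorname{dist}_w(s,t))^+=O(\lambda T)$. Hence every routing satisfies $\langle w,y\rangle\ge T(L-O(\lambda))$, and $U_{\rm OPT}\ge(1-o(1))T/T^*$.*

**Proof:** The values $p(P)$ of walks with a given number of arcs sum to $m$. By (2), there are $O(nLe^r)$ non-backtracking walks of weight at most $r\le L$. Pairs within distance $L-j$ therefore have total demand $O(T\min\{1,Le^{-j}\})$. Integrate over $j\ge0$. For the last claim, a routing of max-utilization $U$ has $\langle w,y\rangle\le U\langle w,c\rangle=UH$. □

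## 3. Distances under congestion prices

We next show that Lemma 5 is nearly tight, and bound the effect of adding prices to the weights.

**Lemma 6.** *For every $\pi\in\mathbb R_{\ge0}^A$,*
$$\sum_{s,t}D(s,t)\operatorname{dist}_{w+\pi}(s,t)\le T\bigl(L+O(\lambda^5)\bigr)+\bigl(1+O(1/\lambda)\bigr)\frac{T}{T^*}\langle\pi,x\rangle.$$

**Proof:** We construct a cheap random walk with nearly independent endpoints, and then pass to the given demands.

*The walk.* Let a transition $a\to b$ take time $\ln(1/p(a,b))$. Make the process stationary in time by choosing the transition in progress at time zero with probability proportional to $x_ap(a,b)\ln(1/p(a,b))$, with uniform phase. Arc $a$ is then reached at rate $x_a/H$.

Let $R_0$ be $L$ minus a large constant multiple of $\lambda$. Let $P$ run from the first arc reached after time zero to the first arc reached after time $R_0$. By (2) and stationarity,
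$$w(P)\le L,\qquad \mathbb E\,\pi(P)\le\langle\pi,x\rangle/T^*.\tag{3}$$
Any given arc is the first or last arc of $P$ with probability $O(1/m)$.

*The endpoint.* Condition on the first arc and the time at which it is reached. Each possible $P$ now has probability at most $L^{O(1)}/n$.

Order the links by their expected numbers of traversals, $V_1\ge V_2\ge\cdots$. Only $O(Le^r)$ links can be reached within elapsed time $r\le L$, since each corresponding prefix has probability at least $e^{-r}$. Thus $V_i=0$ for $i>n/L^\kappa$. Taking $r=\ln k-O(\lambda)$ and counting the later steps also gives
$$\sum_{i>k}V_i=O(\ln(n/k))\qquad(1\le k\le n/L^\kappa),\tag{4}$$
while $\sum_iV_i=O(L)$.

Scan the links in this order. Keep a link if the kept links can still be assigned to distinct end nodes, and reject it otherwise. By the deficiency form of Hall's theorem and (R3), at most $k\sigma(k)\le4\sum_{i\le k}\sigma(i)$ of the first $k\le n/L^\kappa$ links are rejected. Summation by parts bounds the expected number of traversals of rejected links by $4\sum_iV_i\sigma(i)$.

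Group the indices according to $2^j\le\ln(n/i)<2^{j+1}$. By (4), each of the $O(\lambda)$ groups contributes $O(\lambda)$. The expectation is therefore $O(\lambda^2)$.

Fix an assignment of the kept links. Call a traversal $u\to v$ *downward* if its link is assigned to $v$, and *upward* if it is assigned to $u$. An upward step cannot follow a downward step, as this would be backtracking. So each run of upward steps begins at the start of $P$ or after a rejected link. A run continues with probability at most $e^{-\gamma}$ per step, because each node has at most one assigned link. By Markov's inequality, with probability at least $1-1/\lambda$, only $O(\lambda^3)$ steps are not downward.

Given its endpoint, such a walk can be read backwards from its length and the positions and links of these exceptional steps. Hence at most $e^{O(\lambda^4)}$ of these walks end at any node. Apart from mass $1/\lambda$, the endpoint distribution thus has atoms at most $e^{O(\lambda^4)}/n$.

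Append $O(\lambda^4)$ steps of the lazy simple random walk. Its spectral gap is $\Omega(1)$ by (R2) and Cheeger's inequality. The new endpoint is therefore within total variation $2/\lambda$ of the stationary distribution.

*The demands.* Remove the conditioning. Let $f=\operatorname{dist}_{w+\pi}$, let $\bar f$ be its average over all pairs, and let $\bar\ell$ be the average of $w+\pi$ over the arcs.

Applied to level sets, (R2) shows that the mean absolute deviation of a function on nodes is at most a constant times its average absolute difference across a link. Apply this to each $f(\cdot,t)$, and then to its mean as a function of $t$. We obtain
$$n^{-2}\sum_{s,t}|f(s,t)-\bar f|=O(\bar\ell).\tag{5}$$

Let $s$ be the start of $P$. Couple the end of the extended walk with a stationary node $t$, independent of $s$, so that they agree with probability at least $1-2/\lambda$. Each value of $(s,t)$ has probability $O(n^{-2})$, and each appended step has expected length $O(\bar\ell)$. On agreement, $f(s,t)$ is at most the length of the extended walk. Thus (3) and (5) give
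$$(1-2/\lambda)(\bar f-L)\le\langle\pi,x\rangle/T^*+O(\lambda^4\bar\ell).$$
Since $D$ is diffuse, (5) also gives $\sum Df\le T\bar f+O(T\bar\ell)$. Finally, $\bar\ell\le O(\lambda)+\langle\pi,x\rangle/m$ and $\lambda^5T^*\le m$, which proves the lemma. □

Scaling $\pi$ to infinity and using multi-commodity flow duality shows that $U_{\rm OPT}=(1+o(1))T/T^*$. It remains to achieve this performance with a single metric.

## 4. The cost of OSPF routing

Theorem 1 will follow from a description of the loads that does not involve the cost function.

**Theorem 7.** *Fix $0<\varepsilon<1$. There is $\tau=\Theta(\varepsilon^2)$ such that the following holds for large $n$. Let $w'$ be positive with $w\le w'\le w+\tau$. For every diffuse demand matrix, every routing along $w'$-shortest paths satisfies*
$$\sum_a\Bigl|y_a-\frac{T}{T^*}x_a\Bigr|\le\varepsilon\frac{T}{T^*}m.$$

In particular, this applies to OSPF with the integer weights $\lfloor w_a/\tau\rfloor+1=O(\varepsilon^{-2}\log\Delta)$. The main step is to show that a flow of small weight must have loads nearly proportional to $x$.

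**Lemma 8.** *Let $T\le T^*$ and $\lambda T\le B\le m$. Consider a flow of volume $T'$ that sends at most $D(s,t)$ from $s$ to $t$, on simple paths of at most $L^2$ arcs. If its loads satisfy $\langle w,y\rangle\le T'L+B$, then for some $\theta\ge0$,*
$$\sum_a\bigl(\sqrt{y_a}-\sqrt{\theta x_a}\bigr)^2=O(B).\tag{6}$$
*Moreover, $\|y-\theta x\|_1=O(\sqrt{Bm})$ and $\theta=\langle w,y\rangle/H+O(\sqrt{B/m})$.*

**Proof:** Let $f_P$ be the flow on $P$, and let $y(a,b)$ be the flow that uses $b$ immediately after $a$. Put $\hat p(a,b)=y(a,b)/y_a$, or zero if $y_a=0$. This matrix is substochastic, so $\sum_P\hat p(P)\le mL^2$ over the paths used.

Apply $\ln z\le z$ with $z=T\hat p(P)/(mL^2f_P)$, and use $f_P\le\kappa T/n^2$. This gives
$$\sum_Pf_P\ln\hat p(P)\le T+T'\ln(\kappa mL^2/n^2)\le-T'L+O(\lambda T).$$
By (2), $-\ln p(P)\le w(P)+O(1)$. Consequently
$$\sum_{a,b}y(a,b)\ln\frac{y(a,b)}{y_ap(a,b)}=\sum_Pf_P\ln\frac{\hat p(P)}{p(P)}\le O(B).$$

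Put $\varphi_a=\sqrt{y_a/x_a}$. We have $(\sqrt z-\sqrt{z'})^2\le z\ln(z/z')-z+z'$ and $\sum_ay_a-\sum_{a,b}y(a,b)=T'$. Hence
$$\sum_{a,b}\Bigl(\sqrt{y(a,b)}-\varphi_a\sqrt{q(a,b)}\Bigr)^2=O(B).$$
Both $q$ and $w$ are symmetric, so reversing all paths gives the same bound with $\varphi_b$ in place of $\varphi_a$. Therefore $\sum_{a,b}q(a,b)(\varphi_a-\varphi_b)^2=O(B)$.

At a node $v$ of degree $k$, the turns join the incoming and outgoing arcs as $K_{k,k}$ minus a perfect matching. This graph has Laplacian gap $k-2=\Omega(\Delta)$, and $q=\Omega(1/\Delta)$. Let $\psi_v$ be the mean of $\varphi$ over these $2k$ arcs. Then
$$\sum_v\sum_{a\text{ at }v}(\varphi_a-\psi_v)^2=O(B).$$
Each arc is counted at both ends, so $\sum_{uv\in A}(\psi_u-\psi_v)^2=O(B)$. Cheeger's inequality gives $\Delta\sum_v(\psi_v-\bar\psi)^2=O(B)$ for the mean $\bar\psi$. Thus $\sum_a(\varphi_a-\bar\psi)^2=O(B)$, which gives (6) with $\theta=\bar\psi^2$.

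By (2), $\|y\|_1=O(m)$, so Cauchy–Schwarz gives the $\ell_1$ bound. Taking the inner product of $y-\theta x$ with $w$ gives the value of $\theta$. □

**Proof of Theorem 7:** Scale the demands so that $T=T^*$. By (R2), the hop diameter is $O(L)$. By (2), all $w'$-shortest paths then have at most $L^2$ arcs. Lemmas 5 and 6, with $\pi=w'-w$, give $|\langle w,y\rangle-H|=O(\tau m)$. Apply Lemma 8 with $B=\Theta(\tau m)$. Then $\theta=1+O(\sqrt\tau)$ and $\|y-x\|_1=O(\sqrt\tau\,m)$. □

**Proof that Theorem 7 implies Theorem 1:** We may assume that $\varepsilon$ is small. Average the loads of a minimum-cost routing over the two directions of each link. The resulting vector $z$ costs at most $\Phi_{\rm OPT}$ by convexity. Its mean $\bar z$ satisfies $m\bar z\le\Phi_{\rm OPT}$.

Let $\beta\le\bar z$ be the mean of $(z_a-\bar z/\varepsilon)^+$, and define target loads
$$c'_a=\min\{z_a,\bar z/\varepsilon\}+\beta+\varepsilon\bar z.$$

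We first bound their cost. Let $s^*$ be the right slope of the cost function at utilization $\bar z/(\varepsilon\kappa)$. The truncation saves at least $s^*\beta m$. Adding $\beta$ costs at most $s^*\beta$ on all but $O(\varepsilon m)$ arcs. Since all slopes are bounded, $c'$ costs at most $(1+O(\varepsilon))\Phi_{\rm OPT}$.

The entries of $c'$ are within a constant factor of each other. After a change of units, we can apply Section 2 with capacities $c'$. Let $w,x,H,T^*$ now refer to these capacities.

A truncated link has maximum capacity, so Lemma 4(a,b) gives it weight at most $\ln(\Delta-1)$. Lemma 4(a), applied to the uniform turn flow, and our assumption on the degrees give
$$\sum_aw_a\ge\sum_v\deg v\,\ln(\deg v-1)\ge\frac{m\ln(\Delta-1)}{1+\varepsilon}.$$
As $\beta+\varepsilon\bar z\ge(1+\varepsilon)\beta$, it follows that $\langle w,z\rangle\le\langle w,c'\rangle=H$. Lemma 5 now gives $T\le(1+o(1))T^*$.

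By Theorem 7, weights of size $O_\varepsilon(\log\Delta)$ give OSPF loads whose total excess over $c'$ is $O(\varepsilon m\bar z)$. Their cost is at most $(1+O(\varepsilon))\Phi_{\rm OPT}$. Rescaling $\varepsilon$ finishes the proof. □

## 5. Respecting every capacity

We now correct $w$ by congestion prices. We show that few arcs need a price, and that so few prices cannot tie much traffic.

**Proof of Theorem 2:** Hidden constants may now depend on $\varepsilon$. Scale the demands so that $T=(1-\varepsilon)T^*$. By Lemma 5, and after rescaling $\varepsilon$, it suffices to serve pairs of total demand $(1-o(1))T$ on unique shortest paths with loads at most $x$.

*Choosing prices.* Put $h=\lambda^7$ and $R=L+h$. Obtain $\tilde w$ by increasing each $w_a$ by less than $n^{-2}$, so that the entries are positive and linearly independent over $\mathbb Q$. Consider the linear program
$$\max\sum_Pf_P(R-\tilde w(P))\quad\text{subject to}\quad y\le x,\quad\sum_{P:s\to t}f_P\le D(s,t),\quad f\ge0.$$
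Take a basic optimal solution, of volume $T'$, and optimal dual arc prices $\pi\ge0$. By duality and Lemma 6, the optimal value is
$$\langle\pi,x\rangle+\sum_{s,t}D(s,t)\bigl(R-\operatorname{dist}_{\tilde w+\pi}(s,t)\bigr)^+\ge T\bigl(h-O(\lambda^5)\bigr).$$
By Lemma 5 it is at most $T'h+O(\lambda T)$. Hence $T'=(1-o(1))T$. Since the solution is basic, at most $m$ pairs are only partly served, and their demand is $o(T)$.

By complementary slackness, every used path is shortest for $\tilde w+\pi$ and has length at most $R$. Also, $\pi_a>0$ implies $y_a=x_a$. Lemma 8 applies with $B=hT=o(m)$ and gives $\theta\le1-\varepsilon+o(1)$. Each priced arc contributes $\Omega(1)$ to (6), so
$$|\operatorname{supp}\pi|=O(hT).\tag{7}$$

*The space of ties.* Let $I$ be the set of served pairs with more than one shortest path. For $i\in I$, with demand $D_i$, choose distinct shortest paths $P_i,Q_i$ and put $z_i=\mathbf 1_{P_i}-\mathbf 1_{Q_i}$. These integer vectors are orthogonal to $\tilde w+\pi$.

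Their span has dimension at most $|\operatorname{supp}\pi|$. Otherwise it would contain a nonzero rational vector vanishing on $\operatorname{supp}\pi$, and this vector would be orthogonal to $\tilde w$. We will deduce that $D(I):=\sum_{i\in I}D_i=o(T)$.

*Paths separate quickly.* Consider non-backtracking walks in which arc $b$ occurs $k\ge0$ steps after arc $a$. Fix the numbers of arcs before $a$ and after $b$. By stationarity, the values $p(P)$ of these walks sum to $O(p^k(a,b))$. By (2), at most $O(L^2e^Rp^k(a,b))$ such walks, of all shapes, have $w$-weight at most $R$. Since $D_i\le L^{O(1)}/n$,
$$\sum\{D_i:\ b\text{ occurs }k\text{ steps after }a\text{ on }P_i\}\le e^{2h}p^k(a,b).\tag{8}$$
The same holds for the $Q_i$.

Put $g=\lfloor L/\lambda^2\rfloor$. By (R3), a connected subgraph with at most $5g$ nodes contains at most one cycle. Such a graph has at most two non-backtracking walks of a given length between two given nodes. Applying this to the union of three walks shows that the same bound holds in $G$ for lengths up to $g$. Since $\max_ap^k(a,b)$ is nonincreasing in $k$, we obtain
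$$p^k(a,b)\le2e^{-\gamma\min\{k,g\}}.\tag{9}$$

It also follows that each ball of radius $g$ has at least $2^{g-1}$ nodes. Choose a node on each cycle of length at most $g$. The balls of radius $g$ belonging to different cycles are disjoint, so there are at most $2^{1-g}n$ such cycles. By (8) with $k=0$, the pairs whose $P_i$ uses a link of one of them have demand $o(T)$. Remove these pairs from $I$.

Two distinct shortest paths contain internally disjoint subpaths forming a cycle. Each remaining $z_i$ therefore has at least $g$ nonzero entries.

*Comparing dimensions.* Apply Lemma 8 to the flow sending $D_i$ on $P_i$, again with $B=hT$. Here $\theta\le1+o(1)$, so (6) shows that arcs with load above $8\kappa$ carry total load $O(hT)$. The same holds for the $Q_i$. Delete both sets of coordinates from all vectors, and put
$$M=\sum_{i\in I}D_iz_iz_i^{\mathsf T},\qquad M_P=\sum_{i\in I}D_i\mathbf 1_{P_i}\mathbf 1_{P_i}^{\mathsf T},$$
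with $M_Q$ defined similarly. Then
$$\operatorname{tr}M\ge gD(I)-O(hT),\qquad 0\preceq M\preceq2(M_P+M_Q).$$

Split $M_P$ into $O(L)$ matrices $M^{(k)}$ according to the signed separation $k$ of the two arcs on the path. The entries of each $M^{(k)}$ sum to $O(TL)$. By (8) and (9), each entry is at most
$$\min\{8\kappa,\ 2e^{2h-\gamma\min\{|k|,g\}}\}.$$
The squared Frobenius norm of a nonnegative matrix is at most its largest entry times the sum of its entries. Summing the norms over $k$ gives $\|M_P\|_F=O(h\sqrt{TL})$. The same bound holds for $M_Q$, and hence for $M$.

The standard inequality $\operatorname{tr}M\le\sqrt{\operatorname{rank}M}\,\|M\|_F$ and (7) now give
$$gD(I)\le O(hT)+O(h^{3/2}T\sqrt L).$$
Since $g\sim L/\lambda^2$, we conclude that $D(I)=o(T)$.

Keep the fully served pairs that have unique shortest paths. A close enough rational approximation of $\tilde w+\pi$ preserves their paths, and scaling makes it integral. □

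## 6. Max-utilization on Waxman-type graphs

This section is independent of Sections 2–5, and $w$ now denotes the weights (1). Each $\xi_{uv}=\xi_{vu}$ has density $\lambda e^z$ on an interval $J$ of length $1/\lambda$, positioned so that the total mass is one. Thus $\xi_{uv}=O(1/\lambda)$ and $w_{uv}=\ln d+O(1)$.

Put $C=\sum_uC_u$ and $R=L+3\lambda$. Scale the demands so that $T=C\ln d/L$. Then each demand is $O(d\lambda/(nL))$, and a path of weight at most $R$ has at most $L$ links.

### 6.1. Counting paths

Consider the auxiliary chain on all nodes with transition probabilities $\Gamma(u,v)=r_{uv}c_{uv}/C_u$. These are $\Theta(1/n)$ for $v\ne u$. A step takes time $\ln(\sqrt{C_uC_v}/c_{uv})$ plus an independent uniform variable on $J$. The stationary distribution is $C_u/C$, and the stationary mean step time is $\mu=\ln d+O(1)$.

For a simple path $P$ from $s$ to $t$, multiplying densities gives
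$$\Pr(P\subseteq G,\ w(P)\in\mathrm dr)=e^r\sqrt{C_s/C_t}\ \Pr_s(\text{the chain follows }P\text{ in time }\mathrm dr).\tag{10}$$
Let $\rho_{st}(r)$ be the rate of arrivals at $t$ at time $r>0$, for the chain started at $s$.

**Lemma 9.** *We have $\rho_{st}(r)=O(\lambda/n)$. Uniformly for $r\ge L^{2/3}$, we have $\rho_{st}(r)=(1+o(1))C_t/(C\mu)$.*

**Proof:** The preceding arrival, or the start, must lie in a window of length $O(1)$. Such a window contains at most one arrival, and the next step has density $O(\lambda/n)$ at $(t,r)$. This proves the first claim.

For the second, couple the chain with a time-stationary copy, started at its first arrival after time zero. Their nodes can be made to agree within $\lceil\lambda\rceil$ steps, except with probability $L^{-\Omega(1)}$. Their clocks then differ by $O(\lambda^2)$.

Let both follow the same nodes for $k=\lceil\sqrt L\rceil$ further steps. The sum of the $k$ uniform variables has a unimodal density bounded by $O(\lambda/\sqrt k)$. Shifting it by $O(\lambda^2)$ changes its law by $O(\lambda^3/\sqrt k)$ in total variation. The processes can thus be made to coincide from time $O(\lambda\sqrt L)$ onwards, except with probability $L^{-\Omega(1)}$. As above, this exception changes the rate by at most $O(\lambda/n)L^{-\Omega(1)}$. □

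Define
$$\Lambda_{st}(r)=\frac{\sqrt{C_sC_t}}{C\mu}\,e^r,$$
so that $\Lambda_{st}(R)=\Theta(L^3/\lambda)$. By (10) and Lemma 9, for $L/2\le r\le R$, the expected number of $s$–$t$ paths of weight below $r$ is $(1+o(1))\Lambda_{st}(r)$.

This estimate holds for simple paths with at least two links whose interiors avoid a prescribed set of at most $L^4$ nodes. Indeed, repeating a node or visiting that set contributes only $e^rL^{O(1)}/n^2$, and a direct link contributes $O(d/n)$.

We also need a conditional bound. Suppose that the links of a set $F$ are present with given weights. By Markov's inequality for $e^{-w(P)}$,
$$\Pr(P\subseteq G,\ w(P)\le R\mid F)\le O(e^R)\prod_{uv\in P\setminus F}\Gamma(u,v)\prod_{uv\in P\cap F}O(1/d).\tag{11}$$
Either part of $P$ on one side of a given arc may be read backwards, at the price of a constant factor. If $F$ has maximum degree $O(L^2)$, the factors for steps out of any node sum to $1+O(L^2/d)$. The products over all walks of a given length at most $L$ from a given node therefore sum to $O(1)$.

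**Lemma 10.** *Consider at most $L^2$ pairs $(s_i,t_i)$, distinct as unordered pairs, and thresholds $r_i\in[L/2,R]$. Let $Z$ be a set of at most $L^4$ nodes containing their endpoints. Call an $s_i$–$t_i$ path a competitor if it has at least two links, weight below $r_i$, and interior outside $Z$. The probability that no competitor exists is at most*
$$(1+o(1))\exp\Bigl(-(1-o(1))\sum_i\Lambda_{s_it_i}(r_i)\Bigr).$$

**Proof:** We use Janson's inequality in the form of [12]. For increasing events in a product space, the probability that none occurs is at most $\exp(-E+E')$. Here $E$ is the sum of their probabilities, and $E'$ is the sum of the joint probabilities of distinct dependent pairs.

Give absent links infinite weight, and order weights in reverse. The event that a given path is a competitor is then increasing. We have already computed $E$, and $E=O(L^5)$.

Condition on a competitor $Q$. Any other candidate that shares a link with $Q$ also has a link outside $Q$, by the condition on $Z$. Fix its endpoints and apply (11). Its last link outside $Q$ contributes $O(1/n)$. If the path then follows $Q$ to its destination, the remaining factors sum to $O(1/d)$. Otherwise an earlier step uses $Q$, contributing $O(L/d)$.

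Summing over the position of that last link bounds the conditional expected count by $O(e^RL^2/(nd))=O(L^5/d)$. There are at most $L^2$ choices of endpoints. Hence $E'=O(L^{12}/d)=o(1)$. □

### 6.2. The load of an arc

**Proof of Theorem 3:** Shortest paths are almost surely unique. Lemma 10, applied to one pair at a time, shows that with high probability all distances are below $R$.

Fix an arc $a=(u,v)$, and condition on its presence and weight. Let $X$ be its load from shortest paths of weight at most $R$. Put $j=\lfloor L^2\rfloor$, and expand $\mathbb EX^j$ as a sum over sequences $P_1,\ldots,P_j$ of paths through $a$.

Call $P_i$ *new* if it has at least two links and shares no link except that of $a$ with earlier paths. If the new paths are all shortest, their endpoint pairs are distinct as unordered pairs. Condition on the links and weights of all the $P_i$, and let $Z$ be the set of their nodes. Competitors are independent of this conditioning.

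By Lemma 10, up to one overall factor $1+o(1)$, we may drop the requirement that the paths be shortest, and instead give each new $s$–$t$ path of weight $r\ge L/2$ the factor
$$\exp\bigl(-(1-o(1))\Lambda_{st}(r)\bigr).$$
We now sum over $P_j,P_{j-1},\ldots,P_1$ in turn, bounding each sum given the earlier paths.

*Paths that are not new.* Apply (11) outwards from both ends of $a$, with $F$ consisting of $a$ and the earlier paths. There are $O(L^2)$ choices for the two lengths and $O(L)$ positions for a further link of $F$, which contributes $O(j/d)$. The total, including demands, is
$$O\Bigl(\frac{d\lambda}{nL}\cdot\frac{e^R}{d}\cdot L^3\cdot\frac jd\Bigr)=O(\lambda L^7/d)=o(1).$$
The path consisting of $a$ alone also contributes $o(1)$.

*New paths.* Suppose first that $s\ne u$ and $t\ne v$. By (10), the density of $s$–$t$ paths through $a$ with weight $r$ is at most
$$e^{r-w_a}\sqrt{\frac{C_sC_v}{C_uC_t}}\ (\rho_{su}*\rho_{vt})(r-w_a).$$
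By Lemma 9, for $r\le R$ the convolution is at most
$$(1+o(1))\frac{LC_uC_t}{C^2\mu^2}+O\Bigl(\frac{L^{2/3}\lambda^2}{n^2}\Bigr).$$
The second term is negligible compared with the first. By (1), the density is thus at most $(1+o(1))c_aL\Lambda_{st}(r)/(C\mu)$. Since $\Lambda_{st}'=\Lambda_{st}$,
$$\int_0^{L/2}\Lambda_{st}\,\mathrm dr+\int_{L/2}^R\Lambda_{st}\,e^{-(1-o(1))\Lambda_{st}}\,\mathrm dr\le1+o(1).$$
Summing over the demands gives at most $(1+o(1))c_aTL/(C\mu)=(1+o(1))c_a$.

For the $O(n)$ pairs with $s=u$ or $t=v$, Lemma 9 bounds the density by $O(\lambda^2/d)\Lambda_{st}(r)$. Together they contribute $O(\lambda^3/L)=o(1)$.

We have shown that $\mathbb EX^j\le((1+o(1))c_a)^j$. For fixed $\varepsilon>0$, Markov's inequality gives $\Pr(X>(1+\varepsilon)c_a)\le e^{-\Omega(L^2)}$. A union bound over all potential arcs proves that the max-utilization is at most $1+o(1)$.

Conversely, with high probability the total arc capacity is $(1+o(1))C$, and all degrees are at most $2d$. Then all but $o(n^2)$ pairs are at least $(1-o(1))L/\ln d$ hops apart. Since $D$ is diffuse, every routing has total load at least $(1-o(1))C$. Thus $U_{\rm OPT}\ge1-o(1)$. □

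## 7. Discussion

The weights of Theorems 3 and 7 do not depend on the demands. In the terminology of [11], they are competitors to the oblivious rules, although they also use information about neighboring links. With equal capacities, Lemma 4 gives
$$w_{uv}=\tfrac12\ln\bigl((\deg u-1)(\deg v-1)\bigr).$$

Theorem 7 also lets us evaluate the inverse capacity rule. Take a random-like 9-regular graph in which each node has three links of capacity 5 and six of capacity 1. Suppose the weights depend only on capacity, and scale them so that $\sum_{f\text{ at }v}(1+e^{w_f})^{-1}=1$. They are then the weights of Lemma 4 for capacities proportional to $e^{w_f}/(1+e^{w_f})^2$, so Theorem 7 determines their loads.

With inverse capacity weights, almost all the large links are overloaded once $T\ge21.4\,n/L$. At that volume, almost all the small links are only about 36% utilized. For the actual capacities, $T^*\approx35.3\,n/L$. The gain of about 65% lies within the range of 50–115% observed in [11] on different networks.

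Some restriction on short cycles is needed. Replace each link $uv$ of a random cubic graph by a path $u,a,b,a',v$ with capacities $3,2,2,3$, and add a node joined to $a,b,a'$ by links of capacity 1. The result satisfies (R1) and (R2). General routing can send three units across each gadget. OSPF splits all crossing traffic at $a$ in the same way, and can send only two. For diffuse demands between the original nodes, the gap in max-utilization is therefore at least $3/2-o(1)$.

## 8. Conclusion and future work

For diffuse traffic and comparable capacities, we have shown that a single metric asymptotically matches general routing on the random networks considered here. The results are asymptotic with slowly decaying errors, so they give no numerical guarantee for networks of a hundred nodes. They also do not cover the 2-level hierarchical graphs of [11].

For bounded degrees, Theorem 2 excludes a small fraction of the traffic and does not bound the size of the weights. We leave open whether all the traffic can be routed with max-utilization $(1+o(1))U_{\rm OPT}$ on every random-like network.

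## Appendix A: Random graphs are random-like

**Lemma 11.** *Random regular graphs of fixed degree at least three are random-like with high probability, for a suitable constant in (R1)–(R3). So are Waxman-type graphs whose degree is polylogarithmic and at least a sufficiently large multiple of $L$.*

**Proof:** For random regular graphs, (R1) is immediate and (R2) is proved in [7]. For Waxman-type graphs, both follow from Chernoff's bound and a union bound over node sets.

For (R3), let $d$ be the degree parameter. In both models, any $j=o(n)$ specified links are all present with probability at most $(O(d/n))^j$. For regular graphs, this follows from the configuration model. The expected number of sets of $k\le n/L^\kappa$ nodes spanning at least $k+i$ links, where $i=\lfloor k\sigma(k)\rfloor+1$, is therefore at most
$$(O(d))^k\,(O(dk/n))^i\le(O(d))^k(k/n)^{i/2}\le\bigl(O(d)L^{-\kappa/2}\bigr)^k,$$
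provided that $\kappa$ is large enough. The sum over $k\ge1$ tends to zero. □
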